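# How far can the skeptical closure be strengthened? Three interiors of the MP-closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The skeptical closure of Giordano and Gliozzi approximates the multipreference closure (MP-closure) of a defeasible TBox from below. It satisfies the three rationality postulates of Kraus, Lehmann and Magidor (KLM), although it fails Or. We determine how far it can be strengthened within the MP-closure.

Fix any set of KLM postulates that includes Reflexivity, Left Logical Equivalence and Right Weakening. The conclusions reachable by subrelations of the MP-closure that obey these postulates always form one of four relations: the MP-closure itself, or one of three *interiors*. Under Rational Monotonicity without Or, the optimum is the skeptical base plus one disjunction.

Once ranks are known, each interior is decided with at most quadratically many consistency checks. For two of them this order is optimal among algorithms restricted to conjunctive checks. In $\mathcal{EL}^\bot$ the limit is decidable in polynomial time if a rationality postulate is imposed, and is coNP-hard otherwise.

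## 1 Introduction

An ontology that admits exceptions needs a rule saying which defeasible properties pass from a class to its subclasses. The rational closure [22], adapted to description logics in [7,16], gives a rule that is cheap and logically well behaved. Its known defect is that an exceptional subclass loses all the typical properties of the class [25]. The lexicographic closure [20,8] and the more cautious MP-closure [13,14] restore inheritance, but they are defined through families of bases that can be exponentially large.

Giordano and Gliozzi [12] proposed the *skeptical closure* as a compromise. It builds one base, rank by rank, with linearly many entailment checks, and stops at the first unresolved conflict. They give two examples of what it loses with respect to the MP-closure. In the first, a conflict about taxes prevents employed students from being young. In the second, two conflicting defaults both provide a social security number, and yet no such number is inferred.

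In this paper we ask which of these losses can be avoided. We consider all relations contained in the MP-closure, which we call *sound*, and classify them by the KLM postulates they satisfy [19,22]. The skeptical closure satisfies Rational Monotonicity, Disjunctive Rationality and Negation Rationality, whereas the MP-closure can fail all three. These *rationality postulates* are preserved under unions, so each has a greatest sound solution. We find these solutions and prove the following.

- **The exact limit.** For every set of KLM postulates that includes the three basic ones named in the abstract, the union of the sound relations satisfying it is one of four explicit relations (Theorem 2). The loss in the first example is forced by any rationality postulate. The loss in the second is avoidable.
- **The optimal strengthening.** The greatest sound relation satisfying Rational Monotonicity keeps every postulate other than Or. It is obtained by adding one disjunction to the skeptical base (Theorem 1 and Proposition 7).
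- **Its cost.** With $n$ ranked defaults, this relation is decided with $O(n^2)$ checks. If the checks are conjunctive, in the sense of Section 2, then $\lfloor (n-1)^2/4\rfloor$ are necessary. The larger limit for Negation Rationality needs at most $4n+1$ checks (Theorems 3 and 4).
- **A complexity boundary.** In $\mathcal{EL}^\bot$ the limit is tractable when a rationality postulate is imposed, and coNP-hard when none is. Relaxing Disjunctive Rationality from two cases to three already makes it NP-complete (Theorems 5 and 6).

Section 2 recalls the closures, and Section 3 establishes the postulates of the skeptical closure. Section 4 defines the interiors and Section 5 proves them optimal. Sections 6 and 7 give the constructions and the lower bounds. Section 8 discusses related work.

## 2 The rational closure and its refinements for $\mathcal{ALC}$

We use the definitions of [12] and consider TBox reasoning only. The language has infinitely many concept names.

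A finite TBox $\mathcal T$ contains strict inclusions $C\sqsubseteq D$ and *defaults* $\mathbf T(C)\sqsubseteq D$, where $C$ and $D$ are $\mathcal{ALC}$ concepts. Interpretations carry a modular, well-founded strict order, and $\mathbf T(C)$ denotes the minimal instances of $C$. We write $\models$ for entailment in this logic. The *materialization* of $d=\mathbf T(C)\sqsubseteq D$ is $\tilde d=\neg C\sqcup D$. For a set $S$ of defaults, $\tilde S$ is the conjunction of their materializations.

A concept $C$ is *exceptional* for $E$ if $E\models\mathbf T(\top)\sqsubseteq\neg C$. Let $E_0=\mathcal T$. Let $E_{i+1}$ consist of the strict inclusions and of the defaults in $E_i$ whose antecedent is exceptional for $E_i$. The rank of $C$ is the least $i$ for which $C$ is not exceptional for $E_i$, or $\infty$ if there is none.

We identify a query $\mathbf T(B)\sqsubseteq D$ with the pair $(B,D)$. It belongs to the rational closure $\mathsf{RC}$ if $\mathit{rank}(B)=\infty$ or $\mathit{rank}(B)<\mathit{rank}(B\sqcap\neg D)$.

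Let $m$ be least with $E_{m+1}=E_m$. For $i<m$, let $\mathcal D_i=E_i\setminus E_{i+1}$ be the set of defaults of rank $i$. Put $\mathcal D=\bigcup_i\mathcal D_i$ and $n=|\mathcal D|$, so that $m\le n$. For $S\subseteq\mathcal D$ we write $S_i$, $S_{>i}$ and $S_{\ge i}$ for the parts of $S$ with the indicated ranks.

Let $\mathcal T^*$ contain the strict inclusions, together with $C\sqsubseteq\bot$ for each antecedent $C$ of a default in $E_m$. We call a concept *consistent* if it is classically satisfiable with respect to $\mathcal T^*$. The following reduction is standard (compare [12, Section 6]).

**Lemma 1.** *For $S\subseteq\mathcal D$, we have $E_m\cup S\not\models\mathbf T(\top)\sqsubseteq\neg C$ if and only if $C\sqcap\tilde S$ is consistent.*

*Proof.* Take a model of $E_m\cup S$ with a globally minimal element in $C$. That element satisfies $\tilde S$, so it suffices to show that the model satisfies $\mathcal T^*$. If it does not, take the lowest level containing an instance of an antecedent of a default in $E_m$, and merge it with all lower levels. The result is a model of $E_m$ in which that antecedent has a globally minimal instance. This contradicts $E_{m+1}=E_m$.

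Conversely, take a model of $\mathcal T^*$ with an element $x$ in $C\sqcap\tilde S$. By the first part, for each $d\in\mathcal D_i$ there is a model of $\mathcal T^*$ with an instance $x_d$ of the antecedent of $d$ satisfying all materializations of rank at least $i$. Form the disjoint union of these models. Put $x$ at level $0$, put $x_d$ at level $i+1$ for $d\in\mathcal D_i$, and put all other elements at level $m+1$.

For $d\in S_i$, the minimal instances of its antecedent have level at most $i+1$, so they satisfy $\tilde d$. The defaults in $E_m$ hold vacuously. $\square$

**Definition 1 (Profiles).** For $p\subseteq\mathcal D$, let $[p]$ be the conjunction of $\tilde d$ for $d\in p$ and $\neg\tilde d$ for $d\in\mathcal D\setminus p$. The set of *profiles* of a concept $C$ is
$$P(C)=\{p\subseteq\mathcal D\mid C\sqcap[p]\text{ is consistent}\}.$$
We say that $p$ *precedes* $q$, written $p\prec q$, if $p_{>i}=q_{>i}$ and $p_i\supsetneq q_i$ for some $i$.

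The relation $\prec$ is the strict partial order used in [12] to compare sets of defaults. A set precedes all its proper subsets. Note that $P(B\sqcup C)=P(B)\cup P(C)$. For sets of defaults, "minimal" will always refer to $\prec$.

By Lemma 1, the bases of the MP-closure for $B$ are the minimal sets $S\subseteq\mathcal D$ for which $B\sqcap\tilde S$ is consistent. They automatically contain all defaults of $\mathcal D$ of rank at least $\mathit{rank}(B)$. A query $(B,D)$ is in $\mathsf{MP}$ if $B\sqcap\neg D\sqcap\tilde S$ is inconsistent for every base $S$.

**Lemma 2.** *$(B,D)\in\mathsf{MP}$ if and only if no minimal member of $P(B)$ belongs to $P(B\sqcap\neg D)$.*

*Proof.* The concept $B\sqcap\tilde S$ is consistent exactly when $S$ is contained in a member of $P(B)$. Proper supersets are preferred, so the bases are the minimal members of $P(B)$. For the same reason, the only member of $P(B)$ containing a base is the base itself. $\square$

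The *skeptical construction* for a consistent $B$ starts with $H=\emptyset$. For $i=m-1,\dots,0$ it computes
$$V_i=\{d\in\mathcal D_i\mid B\sqcap\tilde H\sqcap\tilde d\text{ is consistent}\}.$$
If $B\sqcap\tilde H\sqcap\tilde V_i$ is consistent, it adds $V_i$ to $H$. Otherwise it stops, with a *conflict at rank $i$*. The final $H$ is the *skeptical base*.

A query $(B,D)$ is in the skeptical closure $\mathsf{SK}$ if $B$ is inconsistent or $B\sqcap\neg D\sqcap\tilde H$ is inconsistent. Since $V_i=\mathcal D_i$ for $i\ge\mathit{rank}(B)$, Lemma 1 shows that this agrees with Definitions 8 and 9 of [12].

All these constructions use only *conjunctive checks*. Such a check tests the consistency of a conjunction of concepts chosen among $B$, $D$, the materializations, and their negations.

*Example 1* ([12, Example 8]). Consider three defaults, all of rank $0$:

- $y$: $\mathbf T(\mathit{Student})\sqsubseteq\mathit{Young}$
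- $s$: $\mathbf T(\mathit{Student})\sqsubseteq\neg\mathit{PayTaxes}$
- $e$: $\mathbf T(\mathit{Employee})\sqsubseteq\mathit{PayTaxes}$

The profiles of $B=\mathit{Student}\sqcap\mathit{Employee}$ are $\{y,s\}$, $\{y,e\}$, $\{s\}$ and $\{e\}$. The first two are minimal, so $(B,\mathit{Young})\in\mathsf{MP}$. The skeptical base is empty, so $(B,\mathit{Young})\notin\mathsf{SK}$.

*Example 2* ([12, Example 10]). Add the conjunct $\exists\mathit{hasSSN}.\top$ to the right-hand sides of $s$ and $e$. Add also the default $o=\mathbf T(B)\sqsubseteq\neg\mathit{Young}$, which has rank $1$. The profiles of $B$ are now
$$\{o,s\},\quad\{o,e\},\quad\{o\},\quad\{y,s\},\quad\{y,e\},\quad\{y\}.$$
The first two are minimal, and the skeptical base is $\{o\}$. Thus $(B,\exists\mathit{hasSSN}.\top)$ is in $\mathsf{MP}$ but not in $\mathsf{SK}$.

## 3 The postulates of the skeptical closure

A *relation* is any set of queries. We write $B\leadsto D$ when $(B,D)$ belongs to the relation under discussion. The KLM postulates are listed below, with equivalence and subsumption understood as classical validity.

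| Postulate | Statement |
|---|---|
| Ref | $B\leadsto B$ |
| LLE | if $B\equiv C$ and $B\leadsto D$, then $C\leadsto D$ |
| RW | if $C\sqsubseteq D$ and $B\leadsto C$, then $B\leadsto D$ |
| And | if $B\leadsto C$ and $B\leadsto D$, then $B\leadsto C\sqcap D$ |
| Cut | if $B\leadsto C$ and $B\sqcap C\leadsto D$, then $B\leadsto D$ |
| CM | if $B\leadsto C$ and $B\leadsto D$, then $B\sqcap C\leadsto D$ |
| Or | if $B\leadsto D$ and $C\leadsto D$, then $B\sqcup C\leadsto D$ |
| NR | if $B\leadsto D$, then $B\sqcap C\leadsto D$ or $B\sqcap\neg C\leadsto D$ |
| DR | if $B\sqcup C\leadsto D$, then $B\leadsto D$ or $C\leadsto D$ |
| RM | if $B\leadsto D$, then $B\leadsto\neg C$ or $B\sqcap C\leadsto D$ |

We call the first three *basic*. The last three are the rationality postulates. Under LLE, DR implies NR.

**Definition 2.** A relation is *sound* if it is contained in $\mathsf{MP}$.

Soundness covers every closure that is always contained in the lexicographic closure and is unaffected by repeating a default. This follows from a familiar weighting argument. Let $p$ be minimal in $P(B)$, and replace each default in $p$ by $n+1$ equivalent copies. Any other profile of $B$ misses a default of $p$ at the highest rank where the two differ, so it now satisfies fewer defaults of that rank. Thus $p$ becomes the only lexicographic base, and such a closure cannot contain $(B,D)$ when $p\in P(B\sqcap\neg D)$.

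We verify postulates through the usual translation into choice functions (see [21]). A *selection* $\gamma$ assigns to each $Q\subseteq P(\top)$ a subset $\gamma(Q)\subseteq Q$, nonempty whenever $Q$ is. It defines the relation
$$R_\gamma=\{(B,D)\mid\gamma(P(B))\cap P(B\sqcap\neg D)=\emptyset\}.$$
We consider four conditions on a selection:

- (a) If $\gamma(Q)\subseteq Q'\subseteq Q$, then $\gamma(Q')=\gamma(Q)$.
- (b) If $Q'\subseteq Q$ meets $\gamma(Q)$, then $\gamma(Q')\subseteq\gamma(Q)$.
- (c) $\gamma(Q\cup Q')$ contains $\gamma(Q)$ or $\gamma(Q')$.
- (d) If $Q'\subseteq Q$, then $\gamma(Q)\cap Q'\subseteq\gamma(Q')$.

Condition (b) implies (c), since a nonempty $\gamma(Q\cup Q')$ meets $Q$ or $Q'$.

**Lemma 3.** *Every $R_\gamma$ satisfies the basic postulates and And. Moreover, (a) gives Cut and CM, (b) gives RM, (c) gives DR and NR, and (d) gives Or.*

*Proof.* The first statement is immediate from the definition.

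(a) Suppose $B\leadsto C$. For each $p\in\gamma(P(B))$, the concepts $B\sqcap[p]$ and $B\sqcap C\sqcap[p]$ are equivalent under $\mathcal T^*$. Hence $\gamma(P(B))\subseteq P(B\sqcap C)\subseteq P(B)$. So $B$ and $B\sqcap C$ have the same selected profiles, and by the equivalence they have the same consequences.

(b) If $B\leadsto\neg C$ fails, then $P(B\sqcap C)$ meets $\gamma(P(B))$. Hence $\gamma(P(B\sqcap C))\subseteq\gamma(P(B))$, and every consequence of $B$ is one of $B\sqcap C$.

(c) If, say, $\gamma(P(B))\subseteq\gamma(P(B\sqcup C))$, then every consequence of $B\sqcup C$ is one of $B$.

(d) If a selected profile of $B\sqcup C$ lies in $P(B\sqcap\neg D)$, it is also selected for $B$, so $B\leadsto D$ fails. The same holds for $C$. $\square$

For instance, $\mathsf{MP}=R_{\min}$, and $\min$ satisfies (a) and (d). So $\mathsf{MP}$ satisfies the first seven postulates, as is known [14].

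**Definition 3 (Cuts).** A *cut* of a set $Q$ of profiles is a subset $I\subseteq Q$ such that every member of $I$ precedes every member of $Q\setminus I$.

The cuts of $Q$ form a chain, since $p\in I\setminus J$ and $q\in J\setminus I$ would give $p\prec q\prec p$. A nonempty cut contains all minimal members of $Q$. If $I$ is a cut of $Q$ and $Q'\subseteq Q$, then $I\cap Q'$ is a cut of $Q'$.

**Proposition 1.** *There is a selection $\sigma$ satisfying (a) and (b) such that $\mathsf{SK}=R_\sigma$ and $\sigma(Q)$ is always a cut of $Q$. In particular, $\mathsf{SK}$ satisfies every postulate other than Or.*

*Proof.* The skeptical construction can be run on any nonempty set $Q$ of profiles. Here $V_i$ is the union of the sets $q_i$ for $q\in Q$ containing $H$. It is added to $H$ when some member of $Q$ contains $H\cup V_i$. By induction, when rank $i$ is about to be processed,
$$\text{each }q\in Q\text{ has }q_{>i}=H\text{ or }H\prec q_{>i},\text{ and some }q\in Q\text{ has }q_{>i}=H.\tag{1}$$
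The same holds with $i=-1$ after a run without conflict. For the final $H$, put $\sigma(Q)=\{q\in Q\mid q\supseteq H\}$. By (1) this is a nonempty cut, and $\mathsf{SK}=R_\sigma$ by definition.

Let $Q'\subseteq Q$ contain some $p\in\sigma(Q)$. At each rank completed by the run on $Q$ we have $p_i=V_i$. So the run on $Q'$ computes and adds the same $V_i$, which proves (b). Suppose moreover that $\sigma(Q)\subseteq Q'$. If the run on $Q$ has a conflict, both runs examine the same profiles at that rank, and both stop. This proves (a). $\square$

*Example 3.* In Example 1, the skeptical bases of $B\sqcap\mathit{PayTaxes}$ and $B\sqcap\neg\mathit{PayTaxes}$ are $\{y,e\}$ and $\{y,s\}$. Both concepts inherit $\mathit{Young}$, but their disjunction does not. So Or fails. The survey [15] describes the skeptical closure as preferential; with the definition of [12], Or has to be excepted.

## 4 Three interiors of the MP-closure

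By Lemma 2, the MP-closure accepts $(B,D)$ when each counterexample profile is preceded by some profile of $B$. The interiors require the counterexamples to be beaten more uniformly.

**Definition 4 (Interiors).** Let $Y=P(B\sqcap\neg D)$. If $Y=\emptyset$, then $(B,D)$ belongs to all three relations below. Otherwise:

- $(B,D)\in\mathsf I_{nr}$ if some $p\in P(B)$ precedes every member of $Y$. We call $p$ a *witness*.
- $(B,D)\in\mathsf I_{rm}$ if some nonempty cut of $P(B)$ is disjoint from $Y$.
- $(B,D)\in\mathsf I_{rat}$ if some cut of $P(\top)$ meets $P(B)$ and is disjoint from $Y$.

The last two relations come from selections. For $Q\neq\emptyset$, let $\tau(Q)$ be the least nonempty cut of $Q$. In social choice this set is called the *top cycle* [2,3]. Then $\mathsf I_{rm}=R_\tau$.

Let $\emptyset=I_0\subsetneq\dots\subsetneq I_r=P(\top)$ be all the cuts of $P(\top)$. The *level* of $p$ is the least $\ell$ with $p\in I_\ell$. Let $\lambda(Q)$ consist of the members of $Q$ of least level. Then $\lambda(Q)$ is a cut of $Q$, and $\mathsf I_{rat}=R_\lambda$.

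**Proposition 2.** *We have $\mathsf{RC}\subseteq\mathsf I_{rat}\subseteq\mathsf I_{rm}\subseteq\mathsf I_{nr}\subseteq\mathsf{MP}$ and $\mathsf{SK}\subseteq\mathsf I_{rm}$.*

*Proof.* We may assume $Y\ne\emptyset$. Let $k=\mathit{rank}(B)$. The profiles containing $\mathcal D_{\ge k}$ form a cut of $P(\top)$ that meets $P(B)$. This cut avoids $Y$ when $\mathit{rank}(B\sqcap\neg D)>k$, which gives the first inclusion.

For the second, intersect the cut with $P(B)$. For the third, any member of the cut is a witness. The fourth follows from Lemma 2, and the last from Proposition 1. $\square$

**Proposition 3.** *$\mathsf I_{rat}$ satisfies all the postulates. $\mathsf I_{rm}$ satisfies all those other than Or. $\mathsf I_{nr}$ satisfies the basic postulates, DR and NR.*

*Proof.* The selection $\lambda$ minimizes a number, so it satisfies (a)–(d).

If $Q'\subseteq Q$ meets $\tau(Q)$, then $\tau(Q)\cap Q'$ is a nonempty cut of $Q'$, so it contains $\tau(Q')$. This is (b). Suppose also that $\tau(Q)\subseteq Q'$. The members of $\tau(Q')$ lie in $\tau(Q)$, so they precede all of $Q\setminus Q'$. Hence $\tau(Q')$ is a cut of $Q$, and (a) follows.

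For $\mathsf I_{nr}$ the basic postulates are immediate. A witness for $(B\sqcup C,D)$ belongs to $P(B)$ or $P(C)$, and precedes all counterexamples of the corresponding query. This gives DR, and hence NR. $\square$

*Example 4.* In Example 2, $\tau(P(B))=\{\{o,s\},\{o,e\}\}$. So $\mathsf I_{rm}$ infers that typical employed students have a social security number. In Example 1, a witness for $(B,\mathit{Young})$ would have to contain both $s$ and $e$. Hence not even $\mathsf I_{nr}$ infers that they are young.

## 5 Correspondence between the interiors and the postulates

We now show that no sound relation can go beyond the interiors while keeping the corresponding postulates. The first two propositions assume no postulate except the one named. The first is a counterpart, for arbitrary relations, of Bordes's characterization of the top cycle [2].

**Proposition 4.** *Every sound relation satisfying RM is contained in $\mathsf I_{rm}$.*

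*Proof.* Fix a consistent $B$. Let $J$ be the set of $p\in P(B)$ such that $p\notin P(B\sqcap\neg D)$ for every $D$ with $B\leadsto D$. It suffices to show that $J$ is a nonempty cut of $P(B)$. By soundness it contains the minimal profiles, so it is nonempty.

Let $p\in J$ and $q\in P(B)\setminus J$. Choose $D$ with $B\leadsto D$ and $q\in P(B\sqcap\neg D)$, and put $C=[p]\sqcup[q]$. Since $p\in J$, we do not have $B\leadsto\neg C$. By RM, $B\sqcap C\leadsto D$.

Now $P(B\sqcap C)=\{p,q\}$ and $q\in P(B\sqcap C\sqcap\neg D)$. By soundness $q$ is not minimal in $\{p,q\}$, so $p\prec q$. $\square$

For Negation Rationality we split $B$ into cases, each of which keeps all the counterexamples but only one candidate for beating them.

**Proposition 5.** *Every sound relation satisfying NR is contained in $\mathsf I_{nr}$.*

*Proof.* Suppose $B\leadsto D$, that $Y=P(B\sqcap\neg D)$ is nonempty, and that there is no witness. Write $P(B)=\{p^1,\dots,p^t\}$. Using concept names that do not occur in $\mathcal T$, $B$ or $D$, choose satisfiable Boolean combinations $X_1,\dots,X_t$ that partition $\top$. Put
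$$Z_j=(D\sqcap[p^j])\sqcup(\neg D\sqcap X_j).$$
In every model of $\mathcal T^*$, the concepts $B\sqcap Z_j$ partition $B$. The new names can be interpreted freely, so
$$P(B\sqcap Z_j\sqcap\neg D)=Y\quad\text{and}\quad P(B\sqcap Z_j)\subseteq Y\cup\{p^j\}.$$
As $p^j$ is not a witness, it fails to precede some minimal member of $Y$. That member is then minimal in $P(B\sqcap Z_j)$. Thus $(B\sqcap Z_j,D)\notin\mathsf{MP}$, and the same holds for every antecedent equivalent to $B\sqcap Z_j$ under $\mathcal T^*$.

Put $B_1=B$ and $B_{j+1}=B_j\sqcap\neg Z_j$. The concept $B_j\sqcap Z_j$ is equivalent to $B\sqcap Z_j$, so soundness excludes $B_j\sqcap Z_j\leadsto D$. By NR, $B_j\leadsto D$ therefore implies $B_{j+1}\leadsto D$. We obtain $B_t\leadsto D$. But $B_t$ is equivalent to $B\sqcap Z_t$, a contradiction. $\square$

**Proposition 6.** *Every sound relation satisfying the basic postulates, Or and RM is contained in $\mathsf I_{rat}$.*

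*Proof.* Suppose $B\leadsto D$ and $Y=P(B\sqcap\neg D)\neq\emptyset$. Let $\ell$ be the least level occurring in $P(B)$. Put $L=I_\ell\setminus I_{\ell-1}$ and $C=\bigsqcup_{p\in L}[p]$.

By Ref and RW, both $B$ and $C\sqcap\neg B$ have the consequence $\neg B\sqcup D$. By Or, so does their disjunction. Its profiles are $P(B)\cup L$, and its counterexample profiles are $Y$. By Proposition 4, some nonempty cut $I$ of $P(B)\cup L$ avoids $Y$.

The set $L$ is also a nonempty cut of $P(B)\cup L$. Since cuts form a chain, $I\cap L$ is a nonempty cut of $L$. It follows that $I_{\ell-1}\cup(I\cap L)$ is a cut of $P(\top)$. It properly contains $I_{\ell-1}$ and is contained in $I_\ell$, so it equals $I_\ell$. Thus $L\subseteq I$. Since $I_{\ell-1}$ is disjoint from $P(B)$, the cut $I_\ell$ avoids $Y$. $\square$

Propositions 2–6 together give the first main result.

**Theorem 1.** *For every TBox:*

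1. *$\mathsf I_{nr}$ is the greatest sound relation satisfying NR.*
2. *$\mathsf I_{rm}$ is the greatest sound relation satisfying RM. It contains $\mathsf{SK}$ and satisfies every postulate other than Or.*
3. *$\mathsf I_{rat}$ is the greatest sound relation satisfying all the postulates.*

It remains to see whether adding And, Cut, CM or Or lowers the limit for NR. It does not, because each conclusion of $\mathsf I_{nr}$ can be obtained by favouring its witness. For $p\in P(\top)$, put
$$Q^p=\begin{cases}Q\setminus\{q\mid p\prec q\}&\text{if }p\in Q,\\ Q&\text{otherwise.}\end{cases}$$

**Lemma 4.** *Let $\gamma\in\{\tau,\lambda\}$ and $\gamma_p(Q)=\gamma(Q^p)$. Then $\min Q\subseteq\gamma_p(Q)\subseteq\gamma(Q)$, and $\gamma_p$ satisfies (a) and (c). The selection $\lambda_p$ also satisfies (d).*

*Proof.* We have $\min Q\subseteq\min Q^p\subseteq\gamma(Q^p)$. For nonempty $Q$, the set $Q^p$ contains $\min Q$ and so meets $\gamma(Q)$. Condition (b) then gives $\gamma_p(Q)\subseteq\gamma(Q)$.

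For the same reason, $\lambda_p(Q)=\lambda(Q)\cap Q^p$. Both $\lambda$ and the map $Q\mapsto Q^p$ satisfy (d), so $\lambda_p$ does too.

Next we claim that
$$p\notin\gamma_p(Q)\quad\text{implies}\quad\gamma_p(Q)=\gamma(Q).\tag{2}$$
This is trivial if $p\notin Q$. Otherwise $p\in Q^p$.

- For $\gamma=\tau$, the members of $\tau(Q^p)$ precede $p$, and hence every removed profile. So $\tau(Q^p)$ is a nonempty cut of $Q$ and contains $\tau(Q)$.
- For $\gamma=\lambda$, we have $p\notin\lambda(Q)$. So the members of $\lambda(Q)$ precede $p$, and none of them is removed.

To prove (a), let $\gamma_p(Q)\subseteq Q'\subseteq Q$. If $p\in Q'$, then $\gamma(Q^p)\subseteq(Q')^p\subseteq Q^p$. If $p\notin Q'$, then (2) gives $\gamma_p(Q)=\gamma(Q)\subseteq Q'=(Q')^p\subseteq Q$. In both cases, condition (a) for $\gamma$ gives $\gamma_p(Q')=\gamma_p(Q)$.

To prove (c), let $W=Q\cup Q'\ne\emptyset$. Suppose $p\in\gamma_p(W)$, and say $p\in Q$. Then $Q^p\subseteq W^p$ meets $\gamma(W^p)$, so (b) gives $\gamma_p(Q)\subseteq\gamma_p(W)$. Otherwise $\gamma_p(W)=\gamma(W)$ by (2). This set meets $Q$, say, and then $\gamma_p(Q)\subseteq\gamma(Q)\subseteq\gamma(W)$. $\square$

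**Theorem 2.** *Let $\Pi$ be any set of postulates from the table that includes the basic ones. Let $\mathsf{Lim}(\Pi)$ be the union of all sound relations satisfying $\Pi$. Then, for every TBox:*

| $\Pi$ contains | $\mathsf{Lim}(\Pi)$ |
|---|---|
| RM and Or | $\mathsf I_{rat}$ |
| RM, but not Or | $\mathsf I_{rm}$ |
| NR or DR, but not RM | $\mathsf I_{nr}$ |
| no rationality postulate | $\mathsf{MP}$ |

*The union is unchanged if it is restricted to relations containing $\mathsf{RC}$. When Or is not in $\Pi$, it is also unchanged if it is restricted to relations containing $\mathsf{SK}$.*

*Proof.* The upper bounds follow from Propositions 6, 4 and 5 and from soundness, respectively. In the first, second and fourth rows, the displayed relation itself satisfies $\Pi$ and has the required inclusions.

For the third row, take $\gamma=\lambda$ if Or is in $\Pi$, and $\gamma=\tau$ otherwise. Let $(B,D)\in\mathsf I_{nr}$. If it has no counterexample profiles, it belongs to $R_\gamma$, which satisfies $\Pi$.

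Otherwise let $p$ be a witness. Then $P(B)^p$ avoids $P(B\sqcap\neg D)$, so $(B,D)\in R_{\gamma_p}$. By Lemmas 3 and 4, this relation is sound, satisfies $\Pi$ and contains $R_\gamma$. Proposition 2 gives the required inclusions. $\square$

Discarding a whole rank because of one conflict may look like a shortcut in the definition of the skeptical closure. The next result shows that, for properties unrelated to the conflict, soundness and NR leave no alternative.

**Corollary 1.** *Let the skeptical construction for $B$ stop at rank $h$ with base $H$. Let $S\subseteq\mathcal D_h$ be such that $B\sqcap\tilde H\sqcap\tilde S$ is inconsistent, while $B\sqcap\neg D\sqcap\tilde H\sqcap\tilde d$ is consistent for each $d\in S$. Then no sound relation satisfying NR or RM contains $(B,D)$.*

*Proof.* The set $S$ is nonempty because $B\sqcap\tilde H$ is consistent. For each $d\in S$, take a profile of $B\sqcap\neg D$ containing $H\cup\{d\}$. By (1) it agrees with $H$ above rank $h$, and so does any profile of $B$ that precedes it. A witness would therefore contain $H\cup S$, which is impossible. Now apply Theorem 1 and Proposition 2. $\square$

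## 6 Constructing the interiors

Definition 4 refers to exponentially many profiles. We show that the interiors can be decided without enumerating them.

For $\mathsf I_{rm}$ and $\mathsf I_{rat}$, the idea is that a cut among profiles can be read off a small graph on the defaults. Fix a concept $A$ and a profile $p\in P(A)$. Let $[p]_{>i}$ be the part of $[p]$ that concerns ranks above $i$.

For $e,d\in\mathcal D_i$, draw an arc $e\to d$ if
$$A\sqcap[p]_{>i}\sqcap\tilde e\sqcap\neg\tilde d$$
is consistent. Let $U_i$ consist of $\mathcal D_i\setminus p$ and all defaults reachable from it. If some $U_i$ meets $p$, let $h$ be the highest such rank and put
$$Z=[p]_{>h}\sqcap\bigsqcup_{e\in U_h}\tilde e.$$
If there is no such rank, put $Z=[p]$.

**Lemma 5.** *The least cut of $P(A)$ containing $p$ is $P(A\sqcap Z)\cup\{q\in P(A)\mid q\prec p\}$.*

*Proof.* Call this least cut $J$. It contains every member of $P(A)$ that precedes $p$.

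Suppose $U_i$ does not meet $p$, and let $q\in P(A)$ have $q_{>i}=p_{>i}$. Then $q_i$ and $p_i$ are comparable under inclusion. Otherwise some $e\in q_i\setminus p_i$ and $d\in p_i\setminus q_i$ would give an arc $e\to d$.

If $h$ does not exist, it follows that every other profile of $A$ is comparable with $p$. Then $p$ and its predecessors form a cut, as claimed.

If $h$ exists, it follows that $P(A)$ splits into three sets $Q^-$, $Q^0$ and $Q^+$, according to whether $q_{>h}$ precedes, equals or is preceded by $p_{>h}$. Every member of an earlier set precedes every member of a later one. Moreover, $Q^-\subseteq J$, and $P(A\sqcap Z)$ consists of the members of $Q^0$ that meet $U_h$. It suffices to prove that $J=Q^-\cup P(A\sqcap Z)$.

Put $G=\mathcal D_h\setminus U_h$. No arc leaves $U_h$, so any $q\in Q^0$ that meets $U_h$ has $q_h\supsetneq G$. Every other $r\in Q^0$ has $r_h\subseteq G$. Thus $Q^-\cup P(A\sqcap Z)$ is a cut. It contains $p$, so it contains $J$.

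For the converse, let $G'$ be the intersection of the sets $q_h$ for $q\in J\cap Q^0$, and put $U'=\mathcal D_h\setminus G'$. Since $p\in J\cap Q^0$, we have $\mathcal D_h\setminus p\subseteq U'$.

Any $r\in Q^0\setminus J$ is preceded by all members of $J\cap Q^0$, so $r_h\subseteq G'$. Consequently every member of $Q^0$ that meets $U'$ belongs to $J$, and therefore contains $G'$. This says that no arc leaves $U'$. Hence $U_h\subseteq U'$, and every member of $Q^0$ that meets $U_h$ belongs to $J$. $\square$

**Proposition 7.** *Let $p$ be any minimal member of $P(B)$.*

1. *With $A=B$, the query $(B,D)$ is in $\mathsf I_{rm}$ if and only if $B\sqcap\neg D\sqcap Z$ is inconsistent.*
2. *With $A=\top$, the same test decides membership in $\mathsf I_{rat}$.*
3. *Let $A=B$, and let $H$ be the skeptical base of $B$. The rank $h$ exists exactly when the skeptical construction has a conflict, and it is then the rank of that conflict. In this case*
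$$(B,D)\in\mathsf I_{rm}\iff\mathcal T^*\models B\sqcap\tilde H\sqcap\Big(\bigsqcup_{e\in U_h}\tilde e\Big)\sqsubseteq D.$$
*If there is no conflict, $\mathsf I_{rm}$ and $\mathsf{SK}$ agree on $B$.*

*Proof.* By minimality of $p$, a cut of $P(A)$ meets $P(B)$ exactly when it contains $p$. So the query is accepted exactly when the cut of Lemma 5 avoids $P(B\sqcap\neg D)$. No profile of $B$ precedes $p$, which gives items 1 and 2.

For item 3, suppose the skeptical construction reaches rank $i$. By (1) and the minimality of $p$, its current base is $p_{>i}$. Moreover, $p_i$ is maximal under inclusion in
$$F=\{q_i\mid q\in P(B),\ q_{>i}=p_{>i}\}.$$
If there is no conflict at rank $i$, all members of $F$ are contained in $p_i$, so no arc starts in $\mathcal D_i\setminus p$. If there is a conflict, some member of $F$ is incomparable with $p_i$, so an arc leads from $\mathcal D_i\setminus p$ into $p$. This identifies $h$.

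Finally, by (1), $B\sqcap\tilde H$ is equivalent under $\mathcal T^*$ to $B\sqcap[p]_{>h}$, or to $B\sqcap[p]$ when there is no conflict. $\square$

In Example 2, take $p=\{o,s\}$. The arc $e\to s$ gives $U_0=\{y,s,e\}$. Since $y$ is overridden by $o$, the added disjunction says that a typical employed student satisfies at least one of the two conflicting defaults.

For $\mathsf I_{nr}$, we run the skeptical construction on the counterexamples and test whether $B$ can do better. Put $N=B\sqcap\neg D$, and accept if $N$ is inconsistent. Otherwise set $H=\emptyset$ and, for $i=m-1,\dots,0$:

1. Compute $V=\{d\in\mathcal D_i\mid N\sqcap\tilde H\sqcap\tilde d\text{ is consistent}\}$.
2. Reject if $B\sqcap\tilde H\sqcap\tilde V$ is inconsistent.
3. Accept if $N\sqcap\tilde H\sqcap\tilde V$ is inconsistent, or if $B\sqcap\tilde H\sqcap\tilde V\sqcap\tilde d$ is consistent for some $d\in\mathcal D_i\setminus V$.
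4. Add $V$ to $H$.

Reject if the loop ends without an answer.

**Proposition 8.** *This procedure accepts exactly the queries in $\mathsf I_{nr}$.*

*Proof.* Let $N$ be consistent. We maintain three invariants at the start of round $i$, all trivial initially:

- (i) The set $Q=\{q\in P(N)\mid q_{>i}=H\}$ is nonempty.
- (ii) Every other $q\in P(N)$ has $H\prec q_{>i}$.
- (iii) No $p\in P(B)$ has $p_{>i}\prec H$.

By (iii), a profile of $B$ contains $H$ exactly when it agrees with $H$ above rank $i$. Hence $V=\bigcup_{q\in Q}q_i$.

A witness precedes all of $Q$. By (i) and (iii) it agrees with $H$ above rank $i$, and so it contains $V$. Rejection in step 2 is therefore correct.

If step 3 accepts, there is $p\in P(B)$ with $p_{>i}=H$ and $p_i\supsetneq q_i$ for all $q\in Q$. In the first alternative this is because step 2 was passed and no $q_i$ equals $V$. In the second it is because we can take $p_i\supsetneq V$. By (ii), $p$ also precedes the rest of $P(N)$, so it is a witness.

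If step 4 is reached, the failure of the two alternatives in step 3 preserves (i) and (iii), respectively. Invariant (ii) is preserved because $q_i\subseteq V$ for $q\in Q$.

After the last round, $H$ is a profile of $N$ that no profile of $B$ precedes. So the final rejection is correct. $\square$

**Theorem 3.** *Given the ranks of the $n$ defaults, membership in $\mathsf I_{rm}$ and in $\mathsf I_{rat}$ can be decided with at most $n(n+3)/2+2$ conjunctive checks. Membership in $\mathsf I_{nr}$ can be decided with at most $4n+1$. The remaining work takes polynomial time.*

*Proof.* The procedure for $\mathsf I_{nr}$ makes at most $1+\sum_i(2|\mathcal D_i|+2)\le4n+1$ checks.

For the other two relations, one check disposes of an inconsistent $B$. Next, scan the defaults from the highest rank down, keeping each one that is consistent with $B$ and those already kept. This takes $n$ checks. The resulting set $p$ cannot be consistently enlarged, so it is a profile of $B$. It is minimal: if $q\in P(B)$ had $q_{>i}=p_{>i}$ and $q_i\supsetneq p_i$, a default in $q_i\setminus p_i$ would have been kept.

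To compute $U_i$, test an arc $e\to d$ only when $e$ has been reached and $d$ has not. Each unordered pair is tested at most once, for at most $n(n-1)/2$ checks in total. The test of Proposition 7 takes one check for each disjunct of $Z$, hence at most $\max(n,1)$. $\square$

## 7 Lower bounds

The skeptical closure needs linearly many checks. We first show that its optimal strengthening needs quadratically many. The algorithms considered know the query, the defaults and their ranks, and they access the strict inclusions only through conjunctive checks.

**Theorem 4.** *Let a closure lie between $\mathsf I_{rat}$ and $\mathsf I_{rm}$ for every TBox. For $n\ge4$, every deterministic algorithm of this kind that decides it makes at least $\lfloor(n-1)^2/4\rfloor$ checks on some role-free $\mathcal{EL}^\bot$ TBox with $n$ defaults, all of rank $0$.*

*Proof.* Put $a=\lceil(n-1)/2\rceil$ and $b=\lfloor(n-1)/2\rfloor$. Take a default $\mathbf T(\top)\sqsubseteq X$ for each name $X$ among $A_1,\dots,A_a,G_0,\dots,G_b$, and identify it with $X$. The strict inclusions of $\mathcal T$ are
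$$A_i\sqsubseteq G_j\quad\text{for all }i,j,\qquad B\sqcap A_i\sqcap A_{i'}\sqsubseteq\bot\quad\text{for }i\ne i'.$$
For $1\le i\le a$ and $1\le j\le b$, obtain $\mathcal T_{ij}$ by deleting $A_i\sqsubseteq G_j$. All defaults have rank $0$ in all these TBoxes, as shown by a single element satisfying every name except $B$. The query is $(B,G_0)$. Write $G=\{G_0,\dots,G_b\}$.

*The query holds in $\mathcal T$.* Each profile is a subset or a superset of $G$. The proper supersets form a cut of $P(\top)$ that meets $P(B)$ and avoids $P(B\sqcap\neg G_0)$. So the query is in $\mathsf I_{rat}$.

*The query fails in $\mathcal T_{ij}$.* Choose $i'\ne i$ and consider these profiles of $B$:
$$G\cup\{A_{i'}\},\qquad(G\setminus\{G_j\})\cup\{A_i\},\qquad\{G_j\}.$$
The first is minimal, and each is incomparable with the next. So every nonempty cut of $P(B)$ contains all three. The third belongs to $P(B\sqcap\neg G_0)$, so the query is not in $\mathsf I_{rm}$.

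The run on $\mathcal T$ must therefore contain, for each pair $(i,j)$, a check that is answered differently in $\mathcal T_{ij}$. Such a check is a conjunction of literals that is inconsistent in $\mathcal T$ and is satisfied by a valuation $v$ obeying the strict inclusions of $\mathcal T_{ij}$.

The valuation $v$ must violate the deleted inclusion. So it makes $A_i$ true and $G_j$ false, and hence all other $A$-names false and all other $G$-names true. Changing the value of either $A_i$ or $G_j$ gives a valuation obeying the strict inclusions of $\mathcal T$. Thus the check contains both $A_i$ and $\neg G_j$.

Since $v$ satisfies the check, it contains no other positive $A$-literal and no other negative $G$-literal. So the check determines $(i,j)$, and $ab=\lfloor(n-1)^2/4\rfloor$ distinct checks are needed. $\square$

*Example 5.* Every inclusion in Proposition 2 can be strict.

- In $\mathcal T$ above, the skeptical base of $B$ is empty. So $(B,G_0)$ is in $\mathsf I_{rat}$ but in neither $\mathsf{RC}$ nor $\mathsf{SK}$.
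- In $\mathcal T_{ij}$, the profile $G$ is a witness. So $(B,G_0)$ is in $\mathsf I_{nr}\setminus\mathsf I_{rm}$.
- In Example 1, $(B,\mathit{Young})$ is in $\mathsf{MP}\setminus\mathsf I_{nr}$.
- By Example 3, $\mathsf I_{rm}$ then fails Or on that TBox, so it differs from $\mathsf I_{rat}$.

We turn to running time, with no restriction on the algorithm. Recall that $\mathcal{EL}^\bot$ concepts are built from names, $\top$, $\bot$, conjunction and existential restriction. We use three known facts.

1. Subsumption with respect to an $\mathcal{EL}^\bot$ TBox is decidable in polynomial time [1].
2. Every $\mathcal{EL}^\bot$ concept satisfiable with respect to such a TBox has, in a canonical model, an instance satisfying only the $\mathcal{EL}^\bot$ concepts that subsume it [1].
3. For an $\mathcal{EL}^\bot$ TBox with defaults, the sets $E_i$ are computable in polynomial time [17].

**Theorem 5.** *Let $\Pi$ be as in Theorem 2. For $\mathcal{EL}^\bot$ TBoxes and queries, membership in $\mathsf{Lim}(\Pi)$ is decidable in polynomial time if $\Pi$ contains a rationality postulate. Otherwise it is coNP-hard.*

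*Proof.* For the first claim, by Theorems 2 and 3 it suffices to answer conjunctive checks in polynomial time. Each check is a conjunction of an $\mathcal{EL}^\bot$ concept $X$, negations $\neg N_j$ of such concepts, and implications between such concepts.

While some unused implication has an antecedent that subsumes $X$ under $\mathcal T^*$, conjoin its consequent to $X$. By the canonical model property, the check is consistent exactly when the final $X$ is consistent and is subsumed by no $N_j$.

For the second claim we show that $\mathsf{MP}$ is coNP-hard, by an argument familiar from Horn base revision [10]. Given a CNF formula $\varphi$, take a name $L_l$ for each literal $l$ and a name $K_c$ for each clause $c$. The defaults are $\mathbf T(\top)\sqsubseteq D$ and all $\mathbf T(\top)\sqsubseteq L_l$. With $K$ the conjunction of all the $K_c$, the strict inclusions are
$$B\sqcap L_x\sqcap L_{\neg x}\sqsubseteq\bot,\qquad L_l\sqsubseteq K_c\quad(l\in c),\qquad B\sqcap D\sqcap K\sqsubseteq\bot.$$
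All defaults have rank $0$.

A satisfying assignment gives a profile of $B\sqcap\neg D$ that cannot be enlarged within $P(B)$. If $\varphi$ is unsatisfiable, the literals in any profile of $B\sqcap\neg D$ miss some clause, so the profile can be enlarged by the default for $D$. Hence $(B,D)\in\mathsf{MP}$ exactly when $\varphi$ is unsatisfiable. $\square$

Finally, tractability is lost as soon as DR is relaxed from two cases to three:

(DR′) If $B_1\sqcup B_2\sqcup B_3\leadsto D$, then $B_i\sqcup B_j\leadsto D$ for some $i\ne j$.

Under LLE, this follows from DR applied to $(B_1\sqcup B_2)\sqcup(B_2\sqcup B_3)$.

**Theorem 6.** *There is a greatest sound relation satisfying LLE and DR′. For $\mathcal{EL}^\bot$ TBoxes and queries, membership in it is NP-complete.*

*Proof.* Let $\mathsf I'$ contain $(B,D)$ if $Y=P(B\sqcap\neg D)$ is empty, or if there are $p,p'\in P(B)$ such that each member of $Y$ is preceded by $p$ or $p'$. This relation is sound and satisfies LLE. It satisfies DR′ because two of the three cases suffice to contain $p$ and $p'$.

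Conversely, let $B\leadsto D$ in a sound relation with LLE and DR′, and let $Y\ne\emptyset$. The concept $B$ is equivalent to the disjunction of the concepts $B_p=B\sqcap([p]\sqcup\neg D)$ for $p\subseteq\mathcal D$. While at least three disjuncts remain, divide them into three nonempty groups and discard one group by DR′.

We reach $B_p\sqcup B_{p'}\leadsto D$, possibly with $p=p'$. The profiles of this antecedent are $Y\cup(\{p,p'\}\cap P(B))$, and its counterexample profiles are $Y$. By soundness, its minimal profiles lie outside $Y$. So $(B,D)\in\mathsf I'$.

*Membership in NP.* Guess $p$ and $p'$ and check that they are in $P(B)$. The profiles not preceded by $p$ are those satisfying $[p]$ or one of the concepts $[p]_{>i}\sqcap\tilde d$ with $d\in\mathcal D_i\setminus p$. So at most $(n+1)^2$ conjunctive checks verify that no member of $Y$ escapes both $p$ and $p'$.

*Hardness.* We reduce from the NP-complete problem of 2-colouring a hypergraph whose edges have at least two vertices [24]. Take the defaults $\mathbf T(\top)\sqsubseteq D$ and $\mathbf T(\top)\sqsubseteq A_v$ for each vertex $v$. The strict inclusions are $A_u\sqcap A_v\sqsubseteq D$ for $u\neq v$, and $B\sqcap A_{v_1}\sqcap\dots\sqcap A_{v_k}\sqsubseteq\bot$ for each edge $\{v_1,\dots,v_k\}$. All defaults have rank $0$.

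The set $Y$ consists of the empty profile and the singletons $\{A_v\}$. The vertices in a profile of $B$ contain no edge. Conversely, any set of vertices containing no edge gives a profile of $B$ when $D$ is added. Thus $(B,D)\in\mathsf I'$ exactly when two edge-free sets cover the vertices, that is, when the hypergraph is 2-colourable. $\square$

## 8 Conclusions and related work

We have determined how much of the MP-closure can be kept under each combination of KLM postulates that includes the basic ones. With the postulates of the skeptical closure, the only room for improvement is one disjunction at the rank of the conflict. Under any rationality postulate, the MP-closure has a greatest subrelation satisfying it (together with the basic postulates), and this subrelation is tractable in $\mathcal{EL}^\bot$.

The results concern TBox queries and relations contained in the MP-closure. They place no limit on closures that settle conflicts by counting or by additional priorities. The quadratic lower bound concerns conjunctive checks, and we do not claim it for arbitrary calls to an $\mathcal{ALC}$ reasoner.

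Apart from [12], the closest work is [14]. There Giordano and Gliozzi observe that the MP-closure is not rational and construct a rational *superset* of it. We approach it from below, where the optimum is unique. They also show that the relevant closures are weaker than the MP-closure in the propositional case. In that case the MP-closure coincides with system W [18], whose description logic version is studied by Casini, Haldimann and Meyer [6].

Several of our tools come from choice theory. Condition (b) is Bordes's $\beta^+$, and his characterization shows that the top cycle is the finest choice function that satisfies it and has prescribed binary choices [2,3]. Condition (a) for the top cycle is also known [4]. Proposition 4 and the part of Proposition 3 about $\tau$ should be read as adaptations of these facts. They do not supply an efficient construction here, since the alternatives are exponentially many; that is the role of Lemma 5. The idea of taking a largest well-behaved subrelation appears, for preferences over lotteries, in the rational core of Cerreia-Vioglio and Ok [9].

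Comparing two sets by asking for one element of the first that beats all of the second is a standard way of lifting an order. For total preorders it underlies Lewis's semantics of conditionals [23]. Its connection with DR is anticipated by Freund's filtered models [11]. Booth and Varzinczak [5] study how to extend a knowledge base to a relation satisfying DR, whereas $\mathsf I_{nr}$ restricts a given closure. We are not aware of earlier versions of the classification in Theorem 2, of the constructions in Section 6, or of Theorems 4 and 6.
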